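\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newenvironment{tab}{\begin{tabbing}
MMMM\=aaa\=aaa\=aaa\=aaa\=aaa\=aaa\= \kill}{\end{tabbing}}
\newcommand{\kw}[1]{\mbox{\textbf{#1}}}
\newcommand{\sh}[1]{\mbox{\texttt{#1}}}
\newcommand{\pv}[1]{\mbox{\textsl{#1}}}
\newcommand{\Oh}{\mathcal{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{center}
{\Large\bf Lock-free Hash Tables without Per-process\\[2pt]
Shared Variables, Using Polylogarithmic Tags}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
The known general methods for protecting a bounded compare-and-swap
(CAS) word against $P$ delayed processes use $\Omega(P)$ bits of shared
memory. We show that $\Oh(\log^3P)$ bits suffice. A single CAS word with
this many extra bits implements load-linked/store-conditional (LL/SC),
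deterministically and wait-free, in executions of any length. The price
is private memory of size $P^{\Oh(\log P)}$. Polynomial private memory
suffices with $P^{\varepsilon}$ extra bits, for any fixed
$\varepsilon>0$.

It follows that a deterministic sequential data structure whose
registers and arguments fit in one word can be made lock-free with one
additional word, if words are widened by $\Oh(\log^3P)$ bits and updates
are carried out one at a time. In particular, a lock-free hash table with
$n$ short entries can grow and shrink within $\Oh(n+1)$ such words,
however many processes are delayed. Released words must read as zero but
need not be stored.

Two lower bounds delimit these results. If processes retain nothing
after a store-conditional, LL/SC needs $\Omega(P^{1/3})$ shared bits. If
values are wider than a word by $2\log_2P+\Oh(1)$ bits, a lock-free table
needs $\Omega(P^{1/2})$ shared bits even for one entry. Both hold for
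deterministic algorithms with arbitrary single-word instructions.
\end{abstract}

\medbreak\noindent
{\it Keywords \& Phrases:} {\sf Hash tables, Lock-free, ABA problem,
LL/SC, Space complexity}

\section{Introduction}

A process may fall asleep just before it modifies a shared word, and
wake up after that word has been given another meaning. This paper is
about the amount of shared memory needed to make such a process harmless.

The lock-free hash table of Gao, Groote and Hesselink \cite{GGH} shows
the cost clearly. For $P$ processes it keeps arrays of $2P$ protection
counters, and each sleeping process can hold on to an obsolete table. A
table of size $M$ may therefore occupy $\Oh(PM)$ words, which its authors
point out as a weakness. One would like the space to depend on the data
alone. Yet it seems that a process cannot be protected unless it leaves
a trace in shared memory, and that $P$ traces need at least $P$ bits. We
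show that polylogarithmically many bits are enough, provided that
processes may keep private records between operations.

\subsubsection*{Delayed processes and the ABA problem}

An implementation is \emph{lock-free} if infinitely many operations
complete in every infinite execution. It is \emph{wait-free} if every
operation completes within finitely many steps of its own process, and
\emph{obstruction-free} if this holds for a process that runs alone.

A CAS instruction cannot tell a word that has not changed from one that
has changed and changed back. This is the ABA problem. The instructions
LL and SC do not suffer from it, so the general remedy is to simulate
them with CAS. An unbounded version number does this at once. With
bounded words, the known simulations are of two kinds. Israeli and
Rappoport \cite{IR94} and Aghazadeh and Woelfel \cite{AW15} put one bit
for each process in the word itself. The others use auxiliary shared
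arrays of $\Omega(P)$ words \cite{AM95,BHW26,BW20,JP03}. Recent work
still describes the choice as one between these two kinds \cite{AOS26}.

Our main result is a simulation in a single word with $\Oh(\log^3P)$
extra bits. Any process may read and write the variable, and no
assumption is made about speeds, failures, or the length of the
execution.

The central idea is as follows. A process that starts to rely on the word
leaves a \emph{receipt} in it. When the word becomes crowded, the next
process takes several receipts out, records them privately, and leaves
one receipt of its own. It does not use this receipt again until it has
met each of the removed receipts a second time. The reappearance of a
receipt therefore proves that every process it stood for has moved on.
No release is ever announced, and nobody waits.

\subsubsection*{Hash tables in bounded memory}

Lock-free tables with open addressing meet the ABA problem as soon as
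they reuse a slot. The table of \cite{GGH} does not reuse deleted slots,
and migrates instead. Purcell and Harris \cite{PH05} use unbounded version
numbers. Attiya et al.\ \cite{ABFOS25} assume LL/SC. Attiya, Oshman and
Schiller \cite{AOS26} give a table of fixed size on bounded CAS words
without auxiliary arrays. There, concurrent insertions of one key occupy
separate slots, so that an insertion may abort although the table has
few entries.

Our simulation applies word by word to every algorithm written for LL/SC,
such as that of \cite{ABFOS25}, with separate private records for each
word. We also show that a single simulated variable suffices to make a
sequential program lock-free in place, if its registers and arguments fit
in that variable. This gives a dynamic hash table whose insertions never
abort and whose number of shared words does not depend on $P$.

\subsubsection*{Costs, comparison, and limits}

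The results concern shared space, and we do not propose the algorithms
for practical use. With $\Oh(\log^3P)$ extra bits, the private memory is
quasi-polynomial in $P$. A parameter $h$ trades one against the other:
for constant $h$, we need $\Oh(P^{1/h}\log P)$ extra bits and $\Oh(P^h)$
private entries per process. Unlike the table of \cite{GGH}, our dynamic
table executes updates one at a time, and a delayed process may still
access a word that has been released. It is enough that such a word
reads as zero and ignores writes.

We prove that two restrictions are essential. Processes must remember
something between operations, and the entries of the table must not be
much wider than a word. Without either restriction, polynomially many
shared bits are needed. The second bound also separates lock-freedom from
obstruction-freedom exponentially in shared space. Aksenov et al.\
\cite{AKKP24} proved an $\Omega(P)$ overhead for bounded queues, under a
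value-independence assumption that excludes spare bits in the data words.
Our lower bounds make no assumption about the encoding.

Several ingredients are borrowed. Trees in which a process answers for
others occur in termination detection \cite{DS80} and indirect reference
counting \cite{Piq91}, both of which use explicit acknowledgements. A tag
passes to the process that removes it, as a node does with hazard
pointers \cite{Mic04}. Giving up an LL after $P$ failures is taken from
\cite{AW15}. Cooperative execution of a sequential program is due to
Barnes \cite{Bar93}, and our two-phase write resembles the restricted
double-compare instruction of \cite{HFP02}. The lower bounds shrink a set
of reachable states, in the manner of the bounds for time-stamps
\cite{IL93} and for finding a missing item in a stream \cite{Sto23}.

\subsubsection*{Overview of the paper}

Section \ref{interface} specifies the objects and states the upper
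bounds. Section \ref{algorithm} gives the code. Safety is proved in
Section \ref{safety} and progress in Section \ref{progress}. The lower
bounds are in Section \ref{lower}, and open questions in Section
\ref{conclusions}.

\section{The interface}\label{interface}

There are $P\geq2$ deterministic asynchronous processes, numbered from
$1$ to $P$. A \emph{step} is one access to one shared word, together with
private computation. Our algorithms use reads and the instruction
$\pv{CAS}(\sh{W},x,y)$. If $\sh{W}=x$, this instruction sets $\sh{W}:=y$
and returns \pv{true}; otherwise it returns \pv{false}. All
implementations are required to be linearizable \cite{HW90}: each
operation takes effect atomically between its call and its return.

An \emph{LL/SC variable} consists of a value $\sh{V}$ and a set
$\sh{L}$ of linked processes, initially empty. Its operations for process
$p$ are specified as follows, where angular brackets denote atomicity.
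\begin{tab}
\> $\pv{LL}_S()\ =\ \langle\ \sh{L}:=\sh{L}\cup\{p\}\ ;\
   \kw{return}\ \sh{V}\ \rangle$\\
\> $\pv{VL}_S()\ =\ \langle\ \kw{return}\ (p\in\sh{L})\ \rangle$\\
\> $\pv{SC}_S(v)\ =\ \langle\ \kw{if}\ p\notin\sh{L}\ \kw{then}\
   \kw{return}\ \pv{false}\ \kw{end}$ ;\\
\>\>\>\>\> $\sh{V}:=v\ ;\ \sh{L}:=\emptyset\ ;\
   \kw{return}\ \pv{true}\ \rangle$
\end{tab}
An LL need not be followed by an SC. We fix integers $k\geq2$ and
$h\geq1$ with $k^h>P$, and put
\[
\lambda=\lceil\log_2(P+1)\rceil ,\qquad
E=\lambda\,(h+1)\bigl(1+(k-1)h/2\bigr).
\]

\begin{theorem}\label{llsc}
An LL/SC variable with $s$-bit values has a wait-free implementation
whose only shared variable is one CAS word of $s+E$ bits. Every operation
takes at most $2P+1$ steps, and at most two if it runs alone. Each
process keeps $\Oh((P+1)^h)$ private entries of $\Oh(h\lambda)$ bits.
\end{theorem}

For $k=2$ and $h=\lambda$ we get
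$E=\lambda(\lambda+1)(\lambda+2)/2=\Oh(\log^3P)$. For constant $h$ and
$k=\lfloor P^{1/h}\rfloor+1$ we get $E=\Oh(P^{1/h}\log P)$. The worst-case
number of steps is optimal for one word: an implementation from $m$
bounded CAS words and registers needs $\Omega(P/m)$ steps \cite{AW15}.

A \emph{sequential program} is deterministic. It has a memory of $b$-bit
words, initially zero, and a control state of $s$ bits. Between
operations the control state is \pv{idle}. Operation \pv{op} begins in
state $\pv{start}(\pv{op})$, which includes its arguments. Each state
$\sigma\neq\pv{idle}$ prescribes one memory access. Either it reads a
value $u$ at some location and moves to $\pv{next}(\sigma,u)$, or it
writes a given value at a given location and moves to
$\pv{next}(\sigma)$. The result is output along the way and may have any
length. We assume that all operations terminate in sequential executions.

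\begin{theorem}\label{universal}
The object defined by a sequential program has a lock-free implementation
with one control word of $s+E$ bits, and one data word of
$b+(h+3)\lambda$ bits for each memory word of the program. Moreover:
\begin{enumerate}
\item[(a)] It remains correct if, at any time, a data word whose value is
zero and which is not the target of the program's current write is reset
to its initial contents.
\item[(b)] If operations do not overlap, the total number of steps is
linear in the number of operations plus the number of memory accesses of
the program.
\end{enumerate}
Each process needs the private memory of Theorem \ref{llsc} and a buffer
for the writes of one operation.
\end{theorem}

A \emph{hash table} has the interface of \cite{GGH}. It represents a
partial function from addresses to values, and an \emph{entry} is an
address together with its value. Operation \pv{find} returns the value at
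an address, or \kw{null}. Operation \pv{insert} adds an entry if its
address is vacant, and \pv{delete} removes the entry at an address if
there is one; both report whether they succeeded. Operation \pv{assign}
stores an entry unconditionally. As in \cite{GGH}, the hash function is
given and is not counted as memory.

\begin{corollary}\label{table}
There is a lock-free hash table with linear probing for $b$-bit entries
with the following property. Whenever it has $n$ entries, only one word
of $\Oh(b+\log^3P)$ bits and $\Oh(n+1)$ consecutive words of
$b+\Oh(\log^2P)$ bits need to be stored, if all other words read as zero
and ignore writes. Each process uses $P^{\Oh(\log P)}+\Oh(b)$ private
bits. For a fixed sequence of non-overlapping operations and a fully
random hash function, the expected amortized number of steps is constant.
\end{corollary}

\section{The algorithm}\label{algorithm}

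The code is written for process $p$. Shared variables are in typewriter
font and all other variables are private. Private actions that follow a
shared access belong to the same step.

\subsection{Receipts and tags}

For $0\leq j<h$, a \emph{receipt of level $j$} is a triple $(j,q,c)$,
where $q$ is a process and $c$ is a \emph{colour} with
$0\leq c<(P+1)^j$. Only $q$ ever issues this receipt. For $0\leq j\leq h$,
the number of receipts of level less than $j$ is
\begin{equation}\label{count}
\sum_{i<j}P(P+1)^i=(P+1)^j-1 .
\end{equation}
Thus a process has one more colour at a level than there are receipts
below that level. There are also $P(P+1)^h+1$ \emph{tags}.

\subsection{Data structure}

The shared word $\sh{X}$ has the fields
\begin{tab}
\> $\sh{val}$ : a value of $s$ bits ;\\
\> $\sh{tag}$ : a tag ;\\
\> $\sh{box}[j]$ for $0\leq j<h$ : a list of at most $k-1$ receipts of
   level $j$ .
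\end{tab}
A position in $\sh{box}[j]$ is empty or holds one of $P(P+1)^j$ receipts,
so it takes $(j+1)\lambda$ bits. The tag takes $(h+1)\lambda$ bits.
Together these are $E$ bits. The following private variables persist
between operations:
\begin{tab}
\> $\pv{my}$ : a tag or $\bot$ ;\\
\> $\pv{pool}$ : a set of $(P+1)^h$ tags ;\\
\> $\pv{wait}[j]$ for $0\leq j\leq h$ : a partial function on the
   receipts of level $<j$ .
\end{tab}
The values of $\pv{wait}[j]$ are colours if $j<h$, and tags if $j=h$.
The equation $\pv{wait}[j](\rho)=c$ means that $c$ may not be used until
receipt $\rho$ has been met again.

Initially $\pv{my}=\bot$, and all boxes and functions $\pv{wait}[j]$ are
empty. One tag is in $\sh{X}$, and the others are divided over the pools.

\subsection{Primary procedures}

\subsubsection{Procedure \pv{LL}}

The lengths of the boxes act as the digits of a counter in radix $k$.
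A process adds its receipt to the first box that has room, and takes
responsibility for the contents of all lower boxes.
\begin{tab}
\> \kw{proc} $\pv{LL}()=$\\
\>\> \kw{for} $r:=1$ \kw{to} $P$ \kw{do}\\
1: \>\>\> $x:=\sh{X}$ ;\\
\>\>\> \kw{if} $x.\sh{tag}=\pv{my}$ \kw{then} \kw{return} $x.\sh{val}$
   \kw{end} ;\\
\>\>\> \kw{if} $r=1$ \kw{then} $\pv{first}:=x.\sh{val}$ \kw{end} ;\\
\>\>\> $j:=$ the least level with $\sharp\,x.\sh{box}[j]<k-1$ ;\\
\>\>\> $T:=$ the set of receipts in $x$ of level $<j$ ;\\
\>\>\> \kw{choose} $c<(P+1)^j$ outside the range of $\pv{wait}[j]$ ;\\
\>\>\> $y:=x$ with $T$ removed and $(j,p,c)$ appended to
   $\sh{box}[j]$ ;\\
2: \>\>\> \kw{if} $\pv{CAS}(\sh{X},x,y)$ \kw{then}\\
\>\>\>\> $\pv{my}:=x.\sh{tag}$ ;\\
\>\>\>\> \kw{for} $\rho\in T$ \kw{do} $\pv{wait}[j](\rho):=c$
   \kw{end} ;\\
\>\>\>\> \kw{return} $x.\sh{val}$\\
\>\> \kw{end} \kw{end} ;\\
\>\> \kw{return} \pv{first} .
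\end{tab}
Here $\sharp$ denotes the number of elements, and \kw{choose} takes the
least candidate. If the last line is reached, we say that the call
\emph{gives up}.

\subsubsection{Procedures \pv{VL} and \pv{SC}}

A successful SC exchanges the tag in $\sh{X}$ for one from its pool. It
treats the old tag in the same way as LL treats a colour.
\begin{tab}
\> \kw{proc} $\pv{VL}()=$\\
3: \>\> \kw{return} $(\sh{X}.\sh{tag}=\pv{my})$ .\\[4pt]
\> \kw{proc} $\pv{SC}(v)=$\\
\>\> \kw{loop}\\
4: \>\>\> $x:=\sh{X}$ ;\\
\>\>\> \kw{if} $x.\sh{tag}\neq\pv{my}$ \kw{then} \kw{return} \pv{false}
   \kw{end} ;\\
\>\>\> $T:=$ the set of all receipts in $x$ ;\\
\>\>\> \kw{choose} $t\in\pv{pool}$ outside the range of
   $\pv{wait}[h]$ ;\\
5: \>\>\> \kw{if} $\pv{CAS}(\sh{X},x,(v,t,\mbox{empty boxes}))$
   \kw{then}\\
\>\>\>\> $\pv{pool}:=(\pv{pool}\setminus\{t\})\cup\{x.\sh{tag}\}$ ;\\
\>\>\>\> \kw{for} $\rho\in T$ \kw{do} $\pv{wait}[h](\rho):=x.\sh{tag}$
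   \kw{end} ;\\
\>\>\>\> \kw{return} \pv{true}\\
\>\> \kw{end} \kw{end} .
\end{tab}

\subsection{Executing a sequential program}

For Theorem \ref{universal}, the field $\sh{X}.\sh{val}$ holds the control
state, initially \pv{idle}. Memory location $a$ is represented by a data
word $\sh{D}[a]=(\sh{val},\sh{stamp})$, initially $(0,\bot)$. A
\emph{stamp} is a triple $(t,q,i)$ of a tag, a process and a counter. We
show in Lemma \ref{stamps} that $i\leq P$. The stamp field therefore takes
$(h+3)\lambda$ bits, with $\bot$ encoded as zero.

\subsubsection{Procedure \pv{apply}}

A process first helps to finish the operation in progress. It then
computes the result of its own operation privately, and commits the
operation with one SC. No shared place is needed for the result.
\begin{tab}
\> \kw{proc} $\pv{apply}(\pv{op})=$\\
\>\> \kw{loop}\\
10: \>\>\> $\sigma:=\pv{LL}()$ ;\\
\>\>\> \kw{if} $\sigma=\pv{idle}$ \kw{then}\\
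11: \>\>\>\> $(\pv{ok},\pv{writes},\pv{res}):=\pv{trial}(\pv{op})$ ;\\
\>\>\>\> \kw{if} $\pv{ok}\land\neg\pv{writes}$ \kw{then} \kw{return}
   \pv{res}\\
\>\>\>\> \kw{elsif} \pv{ok} \kw{then}\\
12: \>\>\>\>\> \kw{if} $\pv{SC}(\pv{start}(\pv{op}))$ \kw{then}
   \kw{return} \pv{res} \kw{end}\\
\>\>\>\> \kw{end}\\
\>\>\> \kw{elsif} $\sigma$ reads location $a$ \kw{then}\\
13: \>\>\>\> $u:=\sh{D}[a].\sh{val}$ ;\quad
   $\pv{SC}(\pv{next}(\sigma,u))$\\
\>\>\> \kw{elsif} $\sigma$ writes $v$ at location $a$ \kw{then}\\
14: \>\>\>\> $\pv{store}(a,v)$ ;\quad $\pv{SC}(\pv{next}(\sigma))$\\
\>\> \kw{end} \kw{end} .
\end{tab}
Procedure \pv{trial} runs \pv{op} with a private control state. It puts
writes in a private buffer, and serves a read from that buffer if
possible and from $\sh{D}$ otherwise. It calls \pv{VL} after every read
of $\sh{D}$ and once at the end. If one of these calls fails, it stops
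with $\pv{ok}=\pv{false}$. Otherwise it returns $\pv{ok}=\pv{true}$, an
indication whether the operation writes, and the result.

\subsubsection{Procedure \pv{store}}

A delayed helper must not repeat a write. The word is therefore first
stamped, which leaves its value unchanged. Only a word stamped with the
current tag is given a new value. Before returning, a process removes its
own stamp if that is still present.
\begin{tab}
\> \kw{proc} $\pv{store}(a,v)=$\\
\>\> $i:=0$ ;\\
\>\> \kw{loop}\\
20: \>\>\> $x:=\sh{D}[a]$ ;\\
21: \>\>\> \kw{if} $\neg\pv{VL}()\ \lor\ x.\sh{val}=v$ \kw{then}
   \kw{exit} \kw{end} ;\\
\>\>\> \kw{if} $x$ has a stamp with tag \pv{my} \kw{then}\\
22: \>\>\>\> $\pv{CAS}(\sh{D}[a],x,(v,\bot))$\\
23: \>\>\> \kw{elsif}
   $\pv{CAS}(\sh{D}[a],x,(x.\sh{val},(\pv{my},p,i)))$ \kw{then}\\
\>\>\>\> $y:=(x.\sh{val},(\pv{my},p,i))$ ;\quad $i:=i+1$\\
\>\> \kw{end} \kw{end} ;\\
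24: \>\> \kw{if} $i>0$ \kw{then}
   $\pv{CAS}(\sh{D}[a],y,(y.\sh{val},\bot))$ \kw{end} .
\end{tab}

\subsection{The hash table}

Corollary \ref{table} follows from Theorem \ref{universal} with $k=2$
and $h=\lambda$, applied to the following program. It keeps a header of
constant size, followed by a table with linear probing in which deletion
shifts entries back \cite{Knuth}. The table has at least eight slots. It
is doubled when more than half full, and halved when less than one eighth
full. The new table is built directly behind the old one and then copied
down, after which the vacated words are set to zero. The program needs a
constant number of registers of $\Oh(b)$ bits, and has constant expected
amortized cost for a fully random hash function.

The header records a boundary, which the program raises before it uses
more memory and lowers after it has cleared memory. The boundary is always
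$\Oh(n+1)$, since the program lags behind the abstract table by at most
one operation (see \pv{Co1} below). Discarding a modification beyond the
boundary amounts to an immediate reset, which Theorem \ref{universal}(a)
permits. Finally, each operation begins with a search that determines its
result. So \pv{trial} can go to its final \pv{VL} at the first write, and
needs no buffer.

\section{Correctness (Safety)}\label{safety}

A successful CAS at line 2 is a \emph{join}, and one at line 5 is a
\emph{closing}. These are the only steps that change $\sh{X}$, and we call
them \emph{events}. The closings divide an execution into \emph{rounds}.
During a round, $\sh{X}.\sh{val}$ and $\sh{X}.\sh{tag}$ are constant. We
write $\pv{my}.p$ for the variable \pv{my} of process $p$.

At an event, $\sh{X}$ equals the private copy $x$, whatever has happened
since $x$ was read. So the tests made on $x$ hold for $\sh{X}$ at the
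moment of the event.

\subsection{Main properties}

Theorem \ref{llsc} rests on three invariants.
\begin{tab}
\pv{Bx1:} \> No process has joined the current round twice, and the\\
\> number of joins in this round is
   $\sum_j k^j\cdot\sharp\,\sh{X}.\sh{box}[j]$ .\\
\pv{Tg1:} \> Every tag is in exactly one place, either $\sh{X}$ or one
   pool,\\
\> and every pool has $(P+1)^h$ elements.\\
\pv{Tg2:} \> $\sh{X}.\sh{tag}=\pv{my}.p\quad\equiv\quad p$ has joined
   the current round.
\end{tab}
An iteration of the loop of \pv{apply} is a \emph{pass}. A pass, and any
call of \pv{store} in it, \emph{belongs to} the round in which its LL is
linearized. An operation is \emph{committed} when its SC at line 12
succeeds. For Theorem \ref{universal} we need three more properties.
\begin{tab}
\pv{St1:} \> A stamp in $\sh{D}$ whose tag is $\sh{X}.\sh{tag}$ was
   written by a call of\\
\> \pv{store} that belongs to the current round.\\
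\pv{St2:} \> The CAS at line 22 succeeds only during the round to\\
\> which the call belongs.\\
\pv{Co1:} \> At the start of every round, $\sh{X}.\sh{val}$ and the
   values in $\sh{D}$ form a\\
\> state of the sequential execution of the committed operations,\\
\> in order of commitment, in which all of them have been started.
\end{tab}

\subsection{The LL/SC variable}

\begin{proof}[Proof of \pv{Bx1} and \pv{Tg1}]
A join of $p$ requires $\sh{X}.\sh{tag}\neq\pv{my}.p$ and establishes
equality. The left side changes only at a closing, and the right side
only at a join of $p$. So equality persists to the end of the round, and
$p$ does not join again in it. This also proves \pv{Tg2} from right to
left. A join at level $j$ replaces the digits $k-1$ below position $j$
by zeros and increments digit $j$, so it adds one to the sum in \pv{Bx1}.
A closing makes the sum zero. Invariant \pv{Tg1} holds because a closing
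only exchanges two tags.
\end{proof}

It follows that the code is well defined. If $p$ finds
$x.\sh{tag}\neq\pv{my}$ at line 1, it has not joined the current round.
The sum in \pv{Bx1} is then at most $P-1<k^h-1$, so some box has room. By
(\ref{count}), the range of $\pv{wait}[j]$ has fewer than $(P+1)^j$
elements. Hence a colour $c$ and a tag $t$ can always be chosen.

We now arrange the events of a round in a forest. The level of a join is
the level of the receipt it issues, and the level of a closing is $h$. An
event \emph{collects} the receipts in its set $T$. The \emph{parent} of a
join is the event that collects the copy of the receipt issued by that
join. A parent has a higher level than its children. Since a closing
empties all boxes, every join of a closed round is a descendant of the
closing of that round.

The \emph{name} of a join is the receipt it issues. The name of a closing
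is the tag it removes. An event is \emph{renewed} by the first later
event that puts its name into $\sh{X}$. A join is \emph{superseded} by the
next join of the same process.

\begin{lemma}\label{renewal}
Once an event $A$ has been renewed, every join in the subtree with root
$A$ has been superseded.
\end{lemma}

\begin{proof}
We use induction on the level $j$ of $A$. Let $p$ be the process that
performs $A$, and let $A'$ renew $A$. Let $c$ be the colour of the receipt
issued by $A$ if $j<h$, and the tag removed by $A$ if $j=h$.

Event $A'$ is also an event of $p$ at level $j$, and $p$ chose $c$ for it.
For a join this holds because a receipt determines its level, process and
colour. For a closing it follows from \pv{Tg1}: the tag entered the pool
of $p$ and stays there until $p$ installs it. In particular, if $A$ is a
join, it has been superseded by the time $A'$ is done.

Let $B$ be a child of $A$, with receipt $\rho$. Directly after $A$,
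process $p$ has $\pv{wait}[j](\rho)=c$. When $p$ makes its choice for
$A'$, the value $c$ is outside the range of $\pv{wait}[j]$. So the entry
for $\rho$ has been overwritten in between, which means that $p$ has
collected $\rho$ in an event strictly between $A$ and $A'$. But $A$ left
no receipt of level less than $j$ in $\sh{X}$. Therefore $\rho$ was issued
again after $A$, and $B$ was renewed before $A'$. By induction, all joins
in the subtree of $B$ have been superseded.
\end{proof}

\begin{proof}[Proof of \pv{Tg2}]
It remains to go from left to right. Let $\sh{X}.\sh{tag}=\pv{my}.p=t$.
The latest join $B$ of $p$ took place in a round with tag $t$. Suppose
that this round has been closed, by an event $A$. Then $A$ moved $t$ to a
pool, and $t$ is now in $\sh{X}$ again. So $A$ has been renewed. As $B$ is
a descendant of $A$, Lemma \ref{renewal} says that $B$ has been
superseded. This contradicts the choice of $B$.
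\end{proof}

\begin{lemma}\label{giveup}
If a call of \pv{LL} gives up, the round of its first read has ended
before the call returns.
\end{lemma}

\begin{proof}
For each of the $P$ failures at line 2, another process has performed an
event since the preceding read. These $P$ events are distinct. By
\pv{Bx1}, they cannot all be joins of one round.
\end{proof}

We can now linearize the operations. An LL takes effect at its join if it
has one, at its first read if it gives up, and otherwise at its last
read. A VL takes effect at line 3. An SC takes effect at its closing if
it succeeds, and otherwise at its last read.

Every LL returns the value of $\sh{X}.\sh{val}$ at its linearization
point. Whenever $p$ is outside \pv{LL}, its latest LL is linearized in the
current round if and only if $p$ has joined that round. Indeed, if the
latest LL is linearized in the current round, it did not give up, by Lemma
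\ref{giveup}. So it either joined the round or found its own tag, and then
\pv{Tg2} applies. Conversely, after $p$ has joined the current round, any
further LL of $p$ in that round returns at its first read.

By \pv{Tg2}, the test $\sh{X}.\sh{tag}=\pv{my}.p$ is thus equivalent to
$p\in\sh{L}$ at the linearization points of VL and SC. Both therefore
return the specified results.

\subsection{The sequential program}

During a pass, \pv{my} does not change after line 10. A call of \pv{VL}
in the pass succeeds precisely when the round to which the pass belongs
is still current, and \pv{my} is then the tag of that round. A call of
\pv{store} is followed by an SC, after which its round is over. So
different calls of \pv{store} by one process belong to different rounds.

\begin{proof}[Proof of \pv{St1}]
Only line 23 of process $q$ writes stamps $(t,q,i)$, and every change of
a data word replaces its stamp field. If a stamp of the current call of
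$q$ is still present at line 24, the word therefore equals $y$, and the
stamp is removed. Hence, while a stamp $(t,q,i)$ is present, $q$ is inside
the call that wrote it, and $\pv{my}.q=t$. If $t=\sh{X}.\sh{tag}$, then
$q$ has joined the current round by \pv{Tg2}. So its pass belongs to that
round.
\end{proof}

A round whose control state writes $v$ at location $a$ is a \emph{write
round}. All calls of \pv{store} that belong to it have arguments $(a,v)$.
We shall use the following observation.
\begin{itemize}
\item[$(*)$] As long as \pv{St2} holds, the only value that can change in
a write round is $\sh{D}[a].\sh{val}$, and it can only become $v$. It
equals $v$ when the round ends.
\end{itemize}
The first sentence holds because only line 22 changes values. For the
second, all calls of \pv{VL} in the pass that closes the round have
succeeded. That pass therefore left the loop of \pv{store} by reading $v$
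during the round.

\begin{proof}[Proof of \pv{St2}]
Consider the first violation. At some time $\tau$, a call
$\pv{store}(a,v)$ of process $p$ succeeds at line 22, although its round
$e$ has ended. Let $t$ be the tag of $e$. The expected word is
$x=(u,(t,q,i))$ with $u\neq v$. Process $p$ read it during $e$, since the
subsequent \pv{VL} succeeded. By \pv{St1}, its stamp was written by the
call of $q$ that belongs to $e$.

By $(*)$, we have $\sh{D}[a]\neq x$ at the end of $e$. So $q$ wrote the
stamp $(t,q,i)$ once more between the end of $e$ and $\tau$. It did not do
so in the same call, because the counter is incremented after each
success at line 23. It therefore did so in a call that belongs to a later
round $e'$, after a successful \pv{VL}. At that \pv{VL}, we had
$\sh{X}.\sh{tag}=t=\pv{my}.p$. By \pv{Tg2}, process $p$ had then joined
$e'$. This is impossible, since $p$ has been inside \pv{store} from round
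$e$ until $\tau$.
\end{proof}

\begin{proof}[Proof of \pv{Co1}]
We use induction on the rounds. By \pv{St2}, values change only in write
rounds; a reset as in Theorem \ref{universal}(a) changes no value. An idle
round ends at line 12 and starts a newly committed operation. A round
that prescribes a read ends at line 13. The value used there was read
between an LL and a successful SC, and hence during the round. A write
round has the prescribed effect by $(*)$.
\end{proof}

We linearize a committed operation at its SC at line 12, and an operation
without writes at the last \pv{VL} of its successful trial. In both
cases, the trial and the linearization point lie in one idle round. By
\pv{Co1}, the values in $\sh{D}$ throughout that round are those left by
all previously committed operations. So the trial computed the correct
result. This proves linearizability in Theorem \ref{universal}, also in
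the presence of resets.

\section{Correctness (Progress)}\label{progress}

\subsection{Wait-freedom of the primary procedures}

Procedure \pv{VL} takes one step and \pv{LL} at most $2P$. In \pv{SC},
each failure at line 5 shows that another process has performed an event.
After $P$ failures, the round that the caller joined has ended, as in
Lemma \ref{giveup}. The next read then returns \pv{false} by \pv{Tg2}. So
\pv{SC} takes at most $2P+1$ steps. A call that runs alone performs one
read and at most one CAS. This completes the proof of Theorem \ref{llsc}.

\subsection{Progress of \pv{store}}

\begin{lemma}\label{stamps}
Let $e$ be a write round with arguments $(a,v)$, and let $\pi$ be the
initial part of $e$ in which $\sh{D}[a].\sh{val}\neq v$. Then $\sh{D}[a]$
changes at most $3P$ times during $\pi$. A call that belongs to $e$ has
$i\leq P$ whenever it executes line 23.
\end{lemma}

\begin{proof}
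A call of \pv{store} is \emph{late} if it belongs to a round before $e$.
Each process executes at most one late call during $e$, and the process
that closed the previous round executes none. During $e$, a late call
executes line 23 at most once, since its next \pv{VL} fails. It executes
line 24 at most once, and does not succeed at line 22.

Say that $\sh{D}[a]$ is \emph{marked} if it has a stamp with the tag of
$e$. A call that belongs to $e$ succeeds at line 23 only by turning an
unmarked word into a marked one. During $\pi$, a marked word becomes
unmarked only through line 23 of a late call. Indeed, success at line 22
ends $\pi$, calls that belong to $e$ do not reach line 24 during $\pi$,
and the word is not reset. A late call removes only its own stamp at line
24, which is not a mark by \pv{St1}.

The calls that belong to $e$ therefore succeed at line 23 at most
$1+(P-1)$ times in total during $\pi$. The late calls cause at most
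$2(P-1)$ changes, which gives the first claim. In the remainder of $e$,
a call that belongs to $e$ cannot succeed at line 23, since it expects a
value other than $v$. After $e$ it executes that line at most once. This
gives the second claim.
\end{proof}

\subsection{Lock-freedom of \pv{apply}}

Suppose that only finitely many operations complete in some infinite
execution. Then only finitely many are committed. Each of these has a
finite sequential execution, so by \pv{Co1} there is a last round $e$.

Let $p$ take infinitely many steps. A trial always terminates, because it
follows a sequential execution until a \pv{VL} fails. A late call of
\pv{store} terminates as well. Hence $p$ eventually starts a pass that
belongs to $e$, after the last completion of an operation. In this pass
every \pv{VL} succeeds, and an SC would succeed and end $e$. Since $p$
neither returns nor completes an SC, it must stay in the loop of
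\pv{store} forever.

Then $\sh{D}[a].\sh{val}$ never becomes $v$, so by Lemma \ref{stamps} the
word $\sh{D}[a]$ is eventually constant. But the next full iteration of
$p$ then changes it at line 22 or 23. This contradiction proves
lock-freedom.

If operations do not overlap, every operation has one trial, every memory
access of a committed operation takes one pass, and \pv{store} takes at
most three iterations. This gives part (b), and completes the proof of
Theorem \ref{universal}.

Procedure \pv{apply} is not wait-free. This is to be expected: wait-free
counters, queues and stacks built from reads, writes and CAS need
$\Omega(P)$ words \cite{FHS06}.

\section{Lower bounds}\label{lower}

In this section the shared memory has $w\geq1$ bits in total, and a
\emph{shared state} is a value of all these bits. A step may apply any
function atomically to one word and return its old contents. Processes
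are deterministic, and their private memory is not bounded.

\subsection{Processes that forget}

Call an implementation of LL/SC \emph{forgetful} if a process returns to
its initial private state whenever it completes an SC. The simulation
with one bit per process can be written in this way.

\begin{theorem}\label{forget}
If a forgetful implementation of LL/SC is obstruction-free, then
$P<2w^2(w+2)$. Hence $w=\Omega(P^{1/3})$.
\end{theorem}

\begin{proof}
Suppose that $P\geq2w^2(w+2)$, and form $2w^2$ disjoint groups of $w+2$
processes. We consider only finite executions that consist of complete,
non-overlapping operations, in which each process alternates $\pv{LL}()$
and $\pv{SC}(0)$. A process is \emph{idle} if its next operation is an LL.
An idle process is in its initial private state. For a shared state
$\gamma$ and a set $F$ of processes, let $V(\gamma,F)$ be the set of shared
states that $F$ can reach from $\gamma$ when all its members start idle.
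This set contains $\gamma$.

\emph{Banning a state.} Let the shared state be $u$ and let $G$ be an idle
group. Set one member $z$ apart. For a subset $A$ of the other $w+1$
members, let $u_A$ be the shared state obtained when the members of $A$
each perform an LL, in increasing order. There are sets $A\neq B$ with
$u_A=u_B$, and we may assume that there is a process $p\in A\setminus B$.

Let the members of $A$ perform their LLs. An SC of $p$ would now succeed.
Instead, let $z$ perform an LL and an SC, let the members of
$A\setminus\{p\}$ perform their SCs, and stop the group. From now on, the
shared state is never $u$ again. For otherwise the members of $B$, which
are idle, could turn it into $u_A$, and the SC of $p$ would succeed in
spite of the SC of $z$. We say that $G$ has \emph{banned} $u$.

\emph{Shrinking the set of states.} Let the shared state be $\gamma$, let
$F$ be a union of idle groups, and put $V=V(\gamma,F)$. Let $F'$ be $F$
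without $w$ of its groups, $G_1,\ldots,G_w$. If an execution of $F$ leads
to $\gamma'$ and leaves $F'$ idle, then $V(\gamma',F')\subseteq V$. We
claim that some such execution has
$\sharp V(\gamma',F')\leq\frac23\sharp V$.

Suppose not, and put $\gamma_0=\gamma$. For $i=1,\ldots,w$, choose any
$u_i\in V(\gamma_{i-1},F')$. Let $F'$ reach $u_i$ in a fixed way, let
$G_i$ ban $u_i$, and let the members of $F'$ that are not idle perform
their SCs in increasing order. Call the resulting shared state $\gamma_i$.
There are more than $(\frac23\sharp V)^w$ sequences $(u_1,\ldots,u_w)$.
On the other hand, every $u_i$ lies in $V\setminus V(\gamma_w,F')$, a set
that has fewer than $\frac13\sharp V$ elements and depends only on
$\gamma_w$. So there are at most $2^w(\frac13\sharp V)^w$ sequences. This
contradiction proves the claim.

There are enough groups to apply the claim $2w$ times. We obtain a
nonempty set with at most $(2/3)^{2w}\,2^w<1$ elements, which is absurd.
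\end{proof}

\subsection{Values that do not fit in a word}

Now let the memory consist of $m$ words of $\beta$ bits, so that
$w=m\beta$. Processes may remember anything.

\begin{theorem}\label{wide}
Suppose that \pv{find}, \pv{insert} and \pv{delete} have a lock-free
implementation for a single address, with at least
$2^{\beta+2\lambda+1}$ possible values. Then $P\leq(w+1)^2+1$. Hence
$w=\Omega(P^{1/2})$.
\end{theorem}

\begin{proof}
Suppose that $P\geq(w+1)^2+2$. Set two processes $z$ and $z'$ apart, and
form $w+1$ disjoint groups of $w+1$ other processes. Since $m<P$, we can
give the members $p$ of the groups disjoint sets $W_p$ of $2m2^\beta$
values each.

We consider executions in which such a process $p$ only inserts values
from $W_p$, and in which $z$ only performs \emph{sweeps}. A sweep is a
\pv{find}, followed by a \pv{delete} if a value was found. It is always
completed without interruption. A value therefore leaves the table if and
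only if a sweep finds it.

A \emph{configuration} consists of the shared state and all private
states. For a reachable configuration $C$ and a union $F$ of groups, let
$V(C,F)$ be the set of shared states that $F\cup\{z\}$ can reach from $C$.
Let $G$ be a group in $F$, and put $F'=F\setminus G$. We construct two
configurations $C_0$ and $C_1$, reachable from $C$ by $F\cup\{z\}$, such
that $V(C_0,F')$ and $V(C_1,F')$ are disjoint. Both are subsets of
$V(C,F)$, so one of them is at most half as large. Doing this $w+1$ times
gives a nonempty set with at most $1/2$ elements, and proves the theorem.

\emph{Preparation.} The groups outside $F$ take no more steps. So the
number of sweeps that can still find a value of these groups is bounded.
Extend $C$ so as to make this number maximal. Then let the members of $F$
finish their pending operations, and let $z$ sweep. Call the result $C'$.
Every value found by a later sweep stems from an insertion invoked after
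$C'$.

For $p\in G$ and a shared state $\gamma$, let $R_p(\gamma)$ be the set of
values in $W_p$ that can be found by a sweep in an execution of
$F'\cup\{z\}$, when these processes start with shared state $\gamma$ and
with the private states they have in $C'$. Call $\gamma$ \emph{silent} if
$R_p(\gamma)=\emptyset$ for all $p\in G$. The shared state of $C'$ is
silent.

\emph{Competing insertions.} Choose a vector
$\mathbf{v}=(v_p)_{p\in G}$ with $v_p\in W_p$. Starting in $C'$, let
each $p\in G$ perform one insertion of $v_p$, while all other processes
stand still. Every shared state $\gamma$ that arises has
$R_p(\gamma)\subseteq\{v_p\}$. Once one of the insertions has completed,
the table is nonempty and a sweep would find one of the $v_p$, so the
shared state is not silent.

Schedule steps of $G$ as long as some step keeps the shared state silent.
No operation completes during this time. By lock-freedom, we therefore
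come to a halt in a configuration $C_{\mathbf{v}}$. Its shared state
$\gamma_{\mathbf{v}}$ is silent, but for every $p\in G$ the next step of
$p$ leads to a shared state $\gamma_{\mathbf{v},p}$ that is not.

Suppose that $R_p(\gamma_{\mathbf{v},p})\neq\emptyset$ for all
$\mathbf{v}$ and $p$. Then $\gamma_{\mathbf{v},p}$ determines $v_p$. This
state differs from $\gamma_{\mathbf{v}}$ in one word, so
$\gamma_{\mathbf{v}}$ leaves at most $m2^\beta$ possibilities for each
$v_p$. The number of vectors would be at most $2^w(m2^\beta)^{w+1}$,
whereas it is $(2m2^\beta)^{w+1}$. Consequently, there are $\mathbf{v}$
and distinct $p,q\in G$ with $R_q(\gamma_{\mathbf{v},p})=\{v_q\}$.

\emph{The two configurations.} Let $C_0=C_{\mathbf{v}}$. Obtain $C_1$
from $C_0$ by the step of $p$, followed by an execution of $F'\cup\{z\}$
in which a sweep finds $v_q$. Process $q$ has the same private state in
both. Suppose that $V(C_0,F')$ and $V(C_1,F')$ have a shared state in
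common. From that state, let $q$ finish its insertion alone, and then let
$z'$ perform its first operation, a \pv{find}. They get the same results
in the two executions.

In the execution through $C_1$, the value $v_q$ has been inserted and
deleted. So $q$ returns \pv{true}, and $z'$ does not find $v_q$. In the
execution through $C_0$, no sweep after $C'$ has found $v_q$, because
$\gamma_{\mathbf{v}}$ is silent. Since $q$ returns \pv{true}, its value is
still in the table, and $z'$ finds it. This contradiction shows that the
two sets are disjoint.
\end{proof}

The proof uses lock-freedom in an essential way.

\begin{corollary}\label{separation}
For a suitable word size $\beta=\Theta(\log^3P)$, a table with one address
and values of $2\beta$ bits has an obstruction-free implementation in
$\Oh(1)$ CAS words. Every deterministic lock-free implementation needs
$\Omega(P^{1/2}/\log^3P)$ words, whatever single-word instructions it
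uses.
\end{corollary}

\begin{proof}
The lower bound is Theorem \ref{wide}. For the upper bound, take
$b=\lambda^3$, and let $\beta$ be a sufficiently large constant multiple
of $b$. Consider the sequential object that consists of the entry, a
buffer for one value, and the name of an owner. Besides \pv{find} and
\pv{delete}, it has three operations. One makes the caller the owner. One
writes $b$ bits of the buffer. One inserts or assigns the contents of the
buffer. The last two are refused unless the caller is the owner.

All arguments take $\Oh(b)$ bits, so Theorem \ref{universal} with $k=2$
and $h=\lambda$ implements this object in $\Oh(1)$ words. To insert or
assign, a process becomes the owner, fills the buffer and submits it, and
repeats this until the submission is not refused. Only $p$ can make $p$
the owner. So an accepted submission finds the buffer as its caller wrote
it, and serves as the linearization point. A process that runs alone is
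accepted in its next full attempt.
\end{proof}

\section{Conclusions}\label{conclusions}

Protection against delayed processes does not require a shared variable,
or even a shared bit, for each of them. The record of who still relies on
a word can be spread over the private memories of the processes, and kept
bounded by observing which receipts return. This reduces the shared
overhead of LL/SC on bounded CAS words from $P$ bits to $\Oh(\log^3P)$
bits. It also gives a dynamic lock-free hash table, with serialized
updates, whose number of shared words depends only on its contents.

Two questions remain open. The first is the exact overhead. At least
$\log_2(P-1)$ bits are needed: if $P-1$ processes each perform an LL and
fall asleep, with a successful SC between any two of them, the shared
states they leave must all differ. We do not know whether $\Oh(\log P)$
bits suffice. The second question is whether polylogarithmic shared
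overhead is compatible with polynomial private memory. Theorem
\ref{forget} shows only that some private memory must persist.

\end{document}
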